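# A single tangent inequality gives the mean-field free energy of Gaussian Ising spin glass models with non-additive Kac potential on Nishimori line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okuyama and Ohzeki proved that, on the Nishimori line, the Gaussian Ising spin glass with a Kac potential in the non-additive limit has the free energy of the Sherrington-Kirkpatrick (SK) model, for all temperatures and dimensions. We give a short, self-contained proof of this theorem. The Gibbs-Bogoliubov inequality, applied twice, places the pressure per spin between those of two finite SK models, up to explicit errors. Neither the solution of the SK model nor any concentration estimate is used, and the existence of both thermodynamic limits is part of the conclusion. The boundary conditions are periodic. The potential only has to be non-negative and almost everywhere continuous, with positive integral and a locally integrable, radially non-increasing majorant.

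## I. Introduction

When each spin interacts weakly with a finite fraction of all the others, one expects the geometry of the lattice to drop out of the free energy. The Kac potential in the non-additive limit describes this situation, and it includes the power law $1/r^\alpha$ with $0\le\alpha<d$. Mori [1] proved the exactness of mean-field theory for such ferromagnets and conjectured that the corresponding spin glasses have the free energy of the Sherrington-Kirkpatrick (SK) model.

Okuyama and Ohzeki [2] proved the conjecture for Ising spins with Gaussian couplings on the Nishimori line [3]. For one bound, they combine Mori's continuum coarse graining with the block interpolation of Franz and Toninelli [4]. For the other, they apply the Gibbs-Bogoliubov inequality on the Nishimori line [5] to a random-field trial system. This produces the replica-symmetric formula, which they identify with the SK free energy through the exact solution of Korada and Macris [6]. They also use the existence of the SK limit [7].

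Is it necessary to solve the SK model in order to show that another model has the same free energy? For potentials with non-negative Fourier transform it is not, since interpolation then compares the two models directly. This was done for centered couplings by Guerra and Toninelli [8], and for spatially coupled rank-one estimation by Barbier et al. [9, Sec. 5]. The theorem of Ref. [2], however, has no such hypothesis. Without convexity of the interaction, Camilli, Contucci and Mingione [10, App. B] treat Bayes-optimal mean-field models by two tangent inequalities together with concentration of the order parameter, and obtain a variational formula.

Here we prove the full theorem of Ref. [2] on the Nishimori line without computing either free energy. The main step is to take the finite SK model itself as the trial system. Its averaged pair correlations are all equal by symmetry, and their unknown common value cancels up to a bounded diagonal term. The opposite bound follows from the same inequality, with the Kac model as the trial system. The two bounds together force both limits to exist. Thus the exact solution, the separate existence theorem, the interpolating system and the continuum coarse graining are no longer needed.

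The ingredients have a history. The Gibbs-Bogoliubov inequality [5] expresses the convexity of the pressure. The derivative formulas behind it are due to Morita, Nishimori and Contucci [11], and the convexity is known in information theory as the concavity of mutual information in Gaussian channels [12]. We include its short proof. The comparison with independent SK blocks is the idea of Refs. [2, 4], and our estimate for it is a discrete substitute for the coarse graining of Ref. [1]. The closest precedent that we know for the symmetry step is Ref. [13, Lemma 4.4], which treats centered couplings by combining concavity in the variances with an average over permutations. Our contribution is the resulting short proof on the Nishimori line.

Section II fixes the model, and Sec. III proves the Gibbs-Bogoliubov inequality. Section IV contains the two bounds and the theorem. Section V concludes.

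## II. Model

Fix $d\ge1$ and $\beta>0$. For $L\ge2$, let $\Lambda=\mathbb Z^d\cap[-L/2,L/2)^d$, with addition modulo $L$, and put $N=L^d$. A *kernel* is a function $K:\Lambda\to[0,\infty)$ with $\sum_rK(r)=1$. We also regard it as the matrix $K_{ij}=K(i-j)$, whose rows and columns sum to one. The Hamiltonian on the Nishimori line is

$$
\mathcal H_L=-\sum_{i,j\in\Lambda}\sqrt{K_{ij}/2}\;J_{ij}\,\sigma_i\sigma_j,\qquad \sigma_i=\pm1, \tag{1}
$$

where the $J_{ij}$ are independent Gaussian variables with mean $\beta\sqrt{K_{ij}/2}$ and variance one.

The Kac potential is the kernel

$$
K(r)=\frac{\phi(\gamma r)}{\sum_{r'\in\Lambda}\phi(\gamma r')}, \tag{2}
$$

and the non-additive limit is $L\to\infty$ with $\gamma L=1$. Writing $Q=[-1/2,1/2]^d$, we make the following assumption.

**(K)** The function $\phi:Q\to[0,\infty)$ is continuous almost everywhere and $\int_Q\phi>0$. For $x\ne0$ it satisfies $\phi(x)\le\psi(|x|)$, where $\psi$ is non-increasing and $\psi(|x|)$ is locally integrable on $\mathbb R^d$.

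The power law $\phi(x)=|x|^{-\alpha}$ with $0\le\alpha<d$ satisfies (K), with any finite non-negative value assigned to $\phi(0)$. So does every potential allowed in Ref. [2], where $\phi$ is differentiable away from the origin and has a convex integrable majorant $\psi$. Indeed, on $(0,\sqrt d\,]$ a convex majorant can be replaced by the non-increasing function $\max\{\psi(t),\psi(\sqrt d)\}$. We do not need the bound on $\nabla\phi$ assumed there.

The SK model of $n$ spins on the Nishimori line has the Hamiltonian $-(2n)^{-1/2}\sum_{i\ne j}J_{ij}\sigma_i\sigma_j$, with independent Gaussian $J_{ij}$ of mean $\beta/\sqrt{2n}$ and variance one. Denote the two partition functions by $Z_L$ and $Z_n^{\rm SK}$. The free energies, whose existence we shall prove, are

$$
f(\beta)=-\lim_{\substack{L\to\infty\\ \gamma L=1}}\frac{\mathbb E[\log Z_L]}{\beta N},\qquad
f^{\rm SK}(\beta)=-\lim_{n\to\infty}\frac{\mathbb E[\log Z_n^{\rm SK}]}{\beta n}. \tag{3}
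$$

Both models belong to one family. For a matrix $A$ with non-negative entries, indexed by a finite set $V$, define the pressure

$$
P(A)=\mathbb E[\log Z(y)],\qquad Z(y)=\sum_{\sigma\in\{\pm1\}^V}\exp\Big(\sum_{i,j\in V}y_{ij}\sigma_i\sigma_j\Big), \tag{4}
$$

where the $y_{ij}$ are independent Gaussian variables with mean and variance both equal to $\beta^2A_{ij}/2$. The thermal average is written $\langle\cdot\rangle_A$. Then $\mathbb E[\log Z_L]=P(K)$.

Let $M_n$ be the $n\times n$ matrix with all entries equal to $1/n$. The diagonal terms in Eq. (4) do not depend on the spins, so

$$
s_n:=\frac{P(M_n)}{n}=\frac{\mathbb E[\log Z_n^{\rm SK}]}{n}+\frac{\beta^2}{2n}. \tag{5}
$$

We have $s_1=\log2+\beta^2/2$. Keeping only the configuration $\sigma\equiv1$ in $Z$ gives $s_n\ge\beta^2/2$ for all $n$.

## III. Gibbs-Bogoliubov inequality on Nishimori line

Our only probabilistic tool is the fact that $P$ lies above its tangent planes [5, 11, 12].

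**Lemma 1.** *Let $A$ and $B$ be matrices on $V$ with non-negative entries and $\sum_{i,j}A_{ij}=\sum_{i,j}B_{ij}$. Then*

$$
P(B)\ge P(A)+\frac{\beta^2}{4}\,\mathbb E\big[\langle\sigma\cdot(B-A)\sigma\rangle_A\big]. \tag{6}
$$

*Proof.* For a pair $a=(i,j)$, write $\sigma_a=\sigma_i\sigma_j$ and $x_a=\beta^2A_{ij}/2$. The representation $y_a=x_a+\sqrt{x_a}\,g_a$, with standard Gaussian $g_a$, shows that both sides of Eq. (6) are continuous in $A$ and $B$. We may therefore assume that all entries are positive.

We first recall Nishimori's identity [3]. For $S\subset V$, put $\sigma_S=\prod_{i\in S}\sigma_i$. Suppose that, for every $\tau\in\{\pm1\}^V$, the gauge transformation $y_a\mapsto\tau_ay_a$ multiplies a bounded function $F(y)$ by $\tau_S$. The function $\langle\sigma_S\rangle$ is an example. Then

$$
\mathbb E[F]=\mathbb E[F\langle\sigma_S\rangle]. \tag{7}
$$

To see this, write the density of $y$ as $\rho(y)\exp(\sum_ay_a)$, where $\rho$ is even in each coordinate. Changing variables and averaging over $\tau$ gives $\mathbb E[F]=2^{-|V|}\int\rho\,Z\,\langle\sigma_S\rangle F\,dy$. The same calculation for the gauge-invariant function $F\langle\sigma_S\rangle$ gives the same integral.

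Now put $u_a=\langle\sigma_a\rangle$, $c_{ab}=\langle\sigma_a\sigma_b\rangle-u_au_b$ and $\partial_b=\partial/\partial y_b$. Since $\sigma_b^2=1$,

$$
\partial_b\log Z=u_b,\qquad \partial_bu_a=c_{ab},\qquad \partial_bc_{ab}=-2u_bc_{ab}.
$$

By Gaussian integration by parts, $\partial/\partial x_b$ acts under $\mathbb E$ as $\partial_b+\frac12\partial_b^2$. Using Eq. (7) for $F=u_a$, $F=c_{ab}$ and $F=u_bc_{ab}$, we obtain

$$
\frac{\partial P}{\partial x_a}=\mathbb E\Big[u_a+\frac{1-u_a^2}{2}\Big]=\frac{1+\mathbb E[u_a]}{2}, \tag{8}
$$

$$
2\frac{\partial^2P}{\partial x_a\partial x_b}=\mathbb E[c_{ab}-u_bc_{ab}]
=\mathbb E\big[c_{ab}\langle\sigma_a\sigma_b\rangle-u_au_bc_{ab}\big]=\mathbb E[c_{ab}^2]. \tag{9}
$$

The covariance matrix $(c_{ab})$ is positive semidefinite, and so is its entrywise square by the Schur product theorem. Hence $P$ is convex. Its tangent inequality at $A$ is Eq. (6), because the constant $1/2$ in Eq. (8) cancels when $A$ and $B$ have the same total sum. ∎

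## IV. Free energy equivalence on Nishimori line

### A. Results

The first bound compares an arbitrary kernel with the SK model of the same size.

**Lemma 2.** *On the Nishimori line, every kernel $K$ satisfies*

$$
\frac{P(K)}{N}\ge s_N-\frac{\beta^2}{4N}. \tag{10}
$$

The second bound compares it with an SK model of fixed size. Let $e=(1,0,\dots,0)$, and measure the variation of the kernel in this one direction by

$$
\delta(K)=\sum_{r\in\Lambda}|K(r+e)-K(r)|.
$$

**Lemma 3.** *On the Nishimori line, every kernel $K$ and every integer $l\ge1$ satisfy*

$$
\frac{P(K)}{N}\le s_l+l\Big(\frac{\beta^2}{2}\,\delta(K)+\frac{\log2}{L}\Big). \tag{11}
$$

The form of the Kac potential enters only through the next statement.

**Lemma 4.** *Under (K), the kernel (2) satisfies $\delta(K)\to0$ in the non-additive limit.*

These lemmas give Theorem 3 of Ref. [2].

**Theorem 5.** *Assume (K). On the Nishimori line, for every $d\ge1$ and $\beta>0$, both limits in Eq. (3) exist, and*

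$$
f(\beta)=f^{\rm SK}(\beta)=-\frac1\beta\inf_{n\ge1}s_n. \tag{12}
$$

*Proof.* Put $s=\inf_ns_n$, which is finite. Along any sequence of kernels with $L\to\infty$ and $\delta(K)\to0$, Lemmas 2 and 3 give

$$
s\le\liminf\frac{P(K)}{N}\le\limsup\frac{P(K)}{N}\le s_l\qquad\text{for every }l.
$$

Therefore $P(K)/N\to s$. By Lemma 4, this applies to the Kac potential. It also applies to the constant kernel in one dimension, for which $K=M_L$ and $\delta(K)=0$. Thus $s_n\to s$, and Eq. (5) completes the proof. ∎

### B. Proof of Lemma 2

We take the tangent at the SK model, that is, $A=M_N$ and $B=K$ in Eq. (6). By permutation symmetry, $\mathbb E[\langle\sigma_i\sigma_j\rangle_{M_N}]$ has the same value $q$ for all $i\ne j$. By Eq. (7), $q=\mathbb E[\langle\sigma_i\sigma_j\rangle_{M_N}^2]\in[0,1]$. The entries of $K-M_N$ sum to zero, so

$$
\mathbb E\big[\langle\sigma\cdot(K-M_N)\sigma\rangle_{M_N}\big]=(1-q)\operatorname{tr}(K-M_N)=(1-q)(\operatorname{tr}K-1)\ge-1.
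$$

Hence $P(K)\ge P(M_N)-\beta^2/4$. ∎

### C. Proof of Lemma 3

This time we take the tangent at $K$. We may assume that $K$ is symmetric. Replacing $K(r)$ by $(K(r)+K(-r))/2$ preserves the law of each coupling $y_{ij}+y_{ji}$, and hence $P(K)$, and it does not increase $\delta(K)$.

Cut each line of $\Lambda$ parallel to $e$ into segments of $l$ consecutive sites and fewer than $l$ leftover single sites. Let $B$ be the block-diagonal matrix equal to $M_l$ on each segment and to $M_1$ on each leftover site. Its entries sum to $N$, and it describes independent SK models. There are at most $Nl/L$ leftover sites, and $s_1-s_l\le\log2$, so

$$
\frac{P(B)}{N}\le s_l+\frac lL\log2. \tag{13}
$$

The matrix $B$ is also the orthogonal projection that averages a vector over each block. Fix $\sigma$, and put $m=B\sigma$ and $h=K(\sigma+m)$. From $2m_im_j\le m_i^2+m_j^2$ we get $m\cdot Km\le m\cdot m=\sigma\cdot B\sigma$. Consequently,

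$$
\sigma\cdot(K-B)\sigma\le\sigma\cdot K\sigma-m\cdot Km=(\sigma-m)\cdot h=\sigma\cdot(h-Bh). \tag{14}
$$

Since $|\sigma_j+m_j|\le2$, we have $|h_{i+e}-h_i|\le2\delta(K)$ for every $i$. Each $h_i$ thus differs from its block average by at most $2l\delta(K)$, and the right-hand side of Eq. (14) is at most $2Nl\delta(K)$. Equation (6) with $A=K$ now gives

$$
P(K)\le P(B)+\frac{\beta^2}{4}\,\mathbb E\big[\langle\sigma\cdot(K-B)\sigma\rangle_K\big]\le P(B)+\frac{\beta^2}{2}Nl\,\delta(K).
$$

Together with Eq. (13), this is Eq. (11). ∎

### D. Proof of Lemma 4

Let $\Phi_L:\mathbb R^d\to[0,\infty)$ equal $\phi(\gamma r)$ on the cell $\gamma(r+[-1/2,1/2)^d)$ for each $r\in\Lambda$, and zero elsewhere. These functions are supported in $[-1,1]^d$ and converge almost everywhere to $\Phi=\phi\,\mathbf 1_Q$.

On the cell of $r\ne0$ we have $|x|\le C\gamma|r|$ with $C=1+\sqrt d$. Hence

$$
\Phi_L(x)\le\psi(|x|/C)+\phi(0)\,\mathbf 1_{[-1,1]^d}(x)\qquad(x\neq0), \tag{15}
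$$

and $\Phi_L\to\Phi$ in $L^1(\mathbb R^d)$ by dominated convergence. In particular, $\|\Phi_L\|_1\to\int_Q\phi>0$, so the kernel (2) is well defined for large $L$. Finally,

$$
\delta(K)\le\frac{\|\Phi_L(\cdot+\gamma e)-\Phi_L\|_1}{\|\Phi_L\|_1}
\le\frac{2\|\Phi_L-\Phi\|_1+\|\Phi(\cdot+\gamma e)-\Phi\|_1}{\|\Phi_L\|_1}.
$$

In the first inequality, each difference across the periodic boundary is bounded by the sum of the two jumps of $\Phi_L$ to zero at the ends of that line. The right-hand side tends to zero because translations are continuous in $L^1$. ∎

**Remark 6.** Suppose that (K) holds with $Q$ replaced by $\mathbb R^d$, and that $\psi(|x|)$ is integrable on all of $\mathbb R^d$. The majorant (15) is then integrable, and the same proof applies with $\Phi=\phi$ along every sequence with $\gamma\to0$ and $\gamma L\to\infty$. The free energy on the Nishimori line therefore converges to $f^{\rm SK}(\beta)$ along all such sequences. This covers the van der Waals limit.

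## V. Conclusions

We have derived the free energy equivalence on the Nishimori line from two tangent planes of one convex function. The tangent at the SK model is evaluated by permutation symmetry and requires no regularity of the kernel. The tangent at the Kac model is bounded configuration by configuration, and requires only that the kernel vary slowly in one lattice direction. Both bounds hold in finite volume with explicit constants.

The convexity (9) relies on Gaussian couplings and on the gauge identity (7), and we make no claim away from the Nishimori line. For recent comparisons with the SK model in the case of centered couplings, see Refs. [13, 14].
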